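\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\overline{\operatorname{av}}_t\,}

\begin{document}

\begin{frontmatter}

\title{On the stability of the stochastic gradient Langevin algorithm under dissipativity in the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the stochastic gradient Langevin algorithm, driven by an ergodic data stream, converges in total variation when dissipativity holds only after averaging over the data. No mixing is required, the drift may be sublinear, and the injected noise may be bounded or heavy-tailed. Counterexamples show that neither of our two regularity conditions can be dropped.
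\end{abstract}

\end{frontmatter}

\section{Langevin dynamics driven by a data stream}

A common way to simulate a law on $\R^d$ with density proportional to $e^{-U}$ is to discretize the Langevin diffusion
\[
d\Theta_t=-\nabla U(\Theta_t)\,dt+\sqrt2\,d\mathsf{B}_t,
\]
where $\mathsf B$ is a Brownian motion. In learning problems $\nabla U(\theta)$ is the expectation of some function $H(\theta,Y_t)$ of an observation $Y_t$. Putting $H(\theta,Y_t)$ in place of the gradient in the Euler scheme gives the \emph{stochastic gradient Langevin dynamics} (SGLD) of Welling and Teh \cite{WT}.

We use the following notation. The Euclidean norm is $|\cdot|$, the closed ball of radius $r$ about the origin of $\R^d$ is $B_r$, and $\mathscr L(X)$ is the law of $X$. The norm $\|\cdot\|_{TV}$ of a signed measure is the mass of its variation, so two probabilities are at distance at most $2$. For a real sequence we write
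\[
\av a_t:=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}a_t .
\]
Suprema over $\theta$ of Borel functions are universally measurable, and we integrate them with respect to completed measures.

Let $Y=(Y_t)_{t\in\mathbb Z}$ be a strictly stationary $\R^m$-valued process and put $\pi:=\mathscr L(Y_0)$. Let $(\xi_t)_{t\ge1}$ be i.i.d.\ in $\R^d$ and independent of $Y$. Given a Borel function $H:\R^d\times\R^m\to\R^d$, a step size $\lambda>0$ and $\theta_0\in\R^d$, we study
\begin{equation}\label{sgld}
\theta_{t+1}=\theta_t-\lambda H(\theta_t,Y_t)+\sqrt\lambda\,\xi_{t+1},\qquad t\ge0 .
\end{equation}
SGLD is the case where $H$ is a gradient and $\xi_t$ is Gaussian. For bounds on its sampling error with dependent data see \cite{CMRSZ,ZL}.

R\'asonyi and Tikosi \cite{RT} proved that $\mathscr L(\theta_t)$ converges in total variation for small $\lambda$. Their main hypothesis is
\begin{equation}\label{old}
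\langle H(\theta,y),\theta\rangle\ge\Delta|\theta|^2-b(y)
\end{equation}
with a constant $\Delta>0$. Thus each single observation has to pull the iterate inwards in every direction. This fails for unregularized linear or logistic regression with $d\geq 2$, even if $\Delta$ is replaced by a function of $y$ with positive mean. The stability of the diffusion, by contrast, depends only on the mean field $h(\theta):=\E H(\theta,Y_0)$.

In this note we obtain the conclusion of \cite{RT} from dissipativity in the mean. The difficulty is that $\theta_t$ and $Y_t$ are dependent, so $h(\theta_t)$ is not the conditional mean of $H(\theta_t,Y_t)$. Indeed, without further conditions \eqref{sgld} can escape to infinity for all small $\lambda$ even though $h(\theta)=\theta$. A comparison with earlier work closes Section \ref{sec:main}.

\section{Main results}\label{sec:main}

Fix $p\in[0,2)$. One should think of a potential $U$ that grows like $|\theta|^{2-p}$, so $p=0$ is the setting of \cite{RT}. Put $\ell_0(x):=\log(1+x)$, and $\ell_p(x):=x^p$ for $p>0$.

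\begin{assumption}\label{A:diss}
There are Borel functions $\Delta:\R^d\times\R^m\to\R$ and $b:\R^m\to\R_+$ such that, for all $\theta$ and $y$,
\begin{equation}\label{diss}
\langle H(\theta,y),\theta\rangle\ge\Delta(\theta,y)|\theta|^{2-p}-b(y),
\end{equation}
and $\Delta_0:=\inf_\theta\E\Delta(\theta,Y_0)>0$. Moreover, $\Delta$ oscillates slowly at infinity: for every $y$, as $\eta\downarrow0$,
\begin{equation}\label{slow}
\omega_\eta(y):=\sup\big\{|\Delta(\theta',y)-\Delta(\theta,y)|:\ |\theta|\ge1/\eta,\ |\theta'-\theta|\le\eta|\theta|\big\}\to0 .
\end{equation}
\end{assumption}

\begin{assumption}\label{A:growth}
There are Borel functions $K,J:\R^m\to\R_+$ such that
\[
|H(\theta,y)|\le K(y)(1+|\theta|)^{1-p}+J(y),\qquad|\Delta(\theta,y)|\le K(y).
\]
\end{assumption}

\begin{assumption}\label{A:mom}
The random variables $K(Y_0)^{\max(1,p)}$, $\ell_p(J(Y_0))$ and $\ell_p(|\xi_1|)$ are integrable. If $p\ge1$ then $J=0$ and $\E\xi_1=0$.
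\end{assumption}

No integrability is required of $b$, and no continuity of $H$. It is allowed that $\inf_\theta\Delta(\theta,y)<0$ for every $y$.

Let $W_t:=(Y_{t-1},Y_{t-2},\dots)$ be the past of the data. For $k\ge0$ let $q_k(w,\cdot)$ be the conditional law of $Y_k$ given $W_0=w$. Let $s_k$ be the expected mass of the part of $q_k(W_0,\cdot)$ that is singular with respect to $\pi$.

\begin{assumption}\label{A:avg}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\Delta(r\theta,y)=\Delta(\theta,y)$ for all $r>0$, $\theta$ and $y$.
\item[(b)] The family $\{\Delta(\theta,\cdot):\theta\in\R^d\}$ is equicontinuous at each point of $\R^m$.
\item[(c)] $\inf_k s_k=0$.
\end{itemize}
\end{assumption}

Conditions (a) and (b) do not restrict the data, and (c) does not restrict $H$. We have $s_0=0$ whenever $Y_0$ has a conditional density, given its past, with respect to a fixed $\sigma$-finite measure. This covers all data with countably many values, and all Gaussian data with a nondegenerate prediction error, however long their memory. Condition (c) also holds for $\beta$-mixing data with an arbitrary rate, because $s_k\le\E\|q_k(W_0,\cdot)-\pi\|_{TV}$.

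Let $f$ be the density of the absolutely continuous part of $\mathscr L(\xi_1)$.

\begin{assumption}\label{A:noise}
At least one of the following holds.
\begin{itemize}
\item[(P)] $f>0$ almost everywhere.
\item[(N)] $\int f>0$, $\E\xi_1=0$, $\E|\xi_1|^2<\infty$ and $J=0$.
\end{itemize}
\end{assumption}

Case (N) includes bounded noise, such as the uniform law on a centred cube. Note that for $p<1$ an integrable $J$ can be absorbed into $K$.

\begin{theorem}\label{main}
Let $Y$ be ergodic and let Assumptions \ref{A:diss}--\ref{A:noise} hold. Then there is $\lambda_0\in(0,\infty]$ with the following property. For each $0<\lambda<\lambda_0$ there is a probability $\mu_\lambda$ on $\R^d\times(\R^m)^{\mathbb Z}$ such that, for every $\theta_0$,
\begin{equation}\label{conv}
\big\|\mathscr L\big(\theta_t,(Y_{t+k})_{k\in\mathbb Z}\big)-\mu_\lambda\big\|_{TV}\to0,\qquad t\to\infty .
\end{equation}
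If $p>0$ and (P) holds, then one can take $\lambda_0=\infty$.
\end{theorem}

When $H$ is Lipschitz in $\theta$, possibly with jumps, dissipativity of the mean field is enough.

\begin{corollary}\label{cor:mean}
Let $Y$ be ergodic, and let $\xi_1$ be centred and square integrable with $\int f>0$. Suppose that
\[
|H(0,y)|\le M(y),\qquad|H(\theta,y)-H(\theta',y)|\le M(y)(1+|\theta-\theta'|)
\]
with $\E M(Y_0)<\infty$, and that $\langle h(\theta),\theta\rangle\ge a_0|\theta|^2-b_0$ for some $a_0,b_0>0$. Suppose also that the functions $H(\theta,\cdot)/(1+|\theta|)$ are equicontinuous at each point, or that $\inf_ks_k=0$. Then \eqref{conv} holds for all small $\lambda$.
\end{corollary}

For constant coefficients ergodicity is not needed.

\begin{corollary}\label{cor:stat}
Let $Y$ be stationary. Let Assumptions \ref{A:diss}--\ref{A:mom} and (P) hold with $\Delta$ and $K$ constant. Then \eqref{conv} holds for $\lambda<\Delta/(64K^2)$ if $p=0$, and for all $\lambda>0$ if $p>0$.
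\end{corollary}

The two regularity conditions cannot be removed.

\begin{proposition}\label{sharp}
Let $p=0$ and let $\xi_1$ be standard Gaussian. In each of the following cases there are $H$ and a bounded ergodic $Y$ with $h(\theta)=\theta$, such that $\PP(|\theta_t|\to\infty)>0$ for every $\theta_0$ and every $0<\lambda\le1/11$.
\begin{itemize}
\item[(i)] $d=1$, each $H(\cdot,y)$ is $11$-Lipschitz, and all hypotheses of Theorem \ref{main} hold except Assumption \ref{A:avg}.
\item[(ii)] $d=2$, $Y$ is a two-state Markov chain, and all hypotheses of Theorem \ref{main} hold except \eqref{slow}.
\end{itemize}
\end{proposition}

Theorem 2.1 of \cite{RT} is contained in the case $p=0$ of Corollary \ref{cor:stat}. That theorem also requires $\E b(Y_0)<\infty$, $\E J(Y_0)^2<\infty$ and centred, square integrable noise with a density. Lovas and R\'asonyi \cite{LR} let $\Delta$ in \eqref{old} depend on $y$, for bounded data and Gaussian noise.

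The most general convergence theorem known to us is that of Truquet \cite{Tr}, for abstract Markov chains in random environments. It assumes a geometric drift inequality, over one or several steps, whose random contraction factor is uniform in the state. It also assumes minorization on all level sets of the Lyapunov function. Applied to \eqref{sgld}, it already permits $\Delta=\Delta(y)$, a random $K$ and logarithmic moments of the data, so we do not claim these features as new. What Theorem \ref{main} adds is the following.
\begin{itemize}
\item The infimum over $\theta$ is taken \emph{after} the expectation over the data.
\item The whole range $0\le p<2$ is covered with only $\ell_p$-moments of the noise, and no geometric drift is assumed.
\item The density of the noise need not be positive.
\end{itemize}
We obtain no rate of convergence. Rates under geometric drift or contractivity conditions can be found in \cite{LR,LT,LRT}.

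Conditions on the mean field have been used before under other restrictions. Gy\"orfi and Walk \cite{GW} treat affine $H$ with ergodic data, and \cite{GLR} treats iterations that contract in the long run. Matrix-valued dissipativity with a positive definite mean appears in \cite{ZADS} for i.i.d.\ data. Convexity of the mean potential outside a ball is used in \cite{ZL} to bound the sampling error for $L$-mixing data. In stochastic approximation, the idea of deducing stability from the mean field at infinity goes back to Borkar and Meyn \cite{BM}. For constant step sizes, invariant laws are obtained in \cite{LKM,HZCX} when the data form a geometrically ergodic Markov chain and the mean flow has a globally stable equilibrium. Theorem \ref{main} needs no contraction, no Markov or mixing property, and no scaling limit of $h$.

\section{A criterion for Markov chains in random environment}\label{sec:mcre}

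The proof in \cite{RT} checks tightness and minorization and then applies a theorem of Gerencs\'er and R\'asonyi \cite{GR}. Our estimates will not give tightness. They only control the fraction of time spent in one ball, so we need a different criterion. Its ingredients are classical: adjoining the environment to the state \cite{Or}, an argument of zero--two type \cite{OS}, and extracting an invariant measure from an invariant mean \cite{Ne}.

In this section $Y$ is ergodic, $\mathscr X$ is a Polish space, and $Q(x,y,\cdot)$ is a probability kernel from $\mathscr X\times\R^m$ to $\mathscr X$. Given $Y$, the process $X_t$ is a Markov chain that moves from time $t$ to $t+1$ according to $Q(\cdot,Y_t,\cdot)$. For $\mathbf y=(y_0,\dots,y_{n-1})$, let $Q_{\mathbf y}(x,\cdot)$ be the law reached from $x$ by applying the kernels with parameters $y_0,\dots,y_{n-1}$ in this order.

Put $\mathscr W:=(\R^m)^{\mathbb N}$ and $\Pi:=\mathscr L(W_0)$. The pair $(W_t,X_t)$ is a homogeneous Markov chain with kernel
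\[
TF(w,x):=\int q_0(w,dy)\int Q(x,y,dz)\,F\big((y,w),z\big).
\]
Let $\mathcal M$ be the set of probabilities on $\mathscr W\times\mathscr X$ whose first marginal has a bounded density with respect to $\Pi$. It is mapped into itself by $T$. We write $\PP_\nu$ and $\E_\nu$ when $(W_0,X_0)$ has law $\nu\in\mathcal M$.

Under $\PP_\nu$ the law of $Y$ has a bounded density with respect to its original law. Hence, by the ergodic theorem in $L^1$,
\begin{equation}\label{erg}
\frac1n\sum_{t=0}^{n-1}\E_\nu S_t\to\E S_0
\end{equation}
whenever $S_t$ is a fixed integrable function of the data shifted by $t$.

\begin{assumption}\label{A:occ}
There is a Borel set $C\subset\mathscr X$ such that $\av\PP_\nu(X_t\notin C)\le1/8$ for all $\nu\in\mathcal M$.
\end{assumption}

\begin{assumption}\label{A:over}
For the same set $C$, both of the following hold.
\begin{itemize}
\item[(i)] There are $n_0\ge1$, $\alpha>0$ and a Borel set $\Gamma$ with $\PP((Y_0,\dots,Y_{n_0-1})\in\Gamma)\ge7/8$ such that
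\[
\|Q_{\mathbf y}(x,\cdot)-Q_{\mathbf y}(x',\cdot)\|_{TV}\le2(1-\alpha),\qquad x,x'\in C,\ \mathbf y\in\Gamma .
\]
\item[(ii)] There are a nonnegative kernel $Q^0\le Q$, a finite measure $\mathfrak m$, a constant $c>0$ and a Borel set $\Gamma_0$ with $\pi(\Gamma_0)\ge7/8$ such that $Q^0(x,y,\cdot)\le\mathfrak m$ for all $x,y$, and $Q^0(x,y,\mathscr X)\ge c$ on $C\times\Gamma_0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{crit}
Under Assumptions \ref{A:occ} and \ref{A:over}, $\mathscr L(X_t,(Y_{t+k})_{k\in\mathbb Z})$ converges in total variation for every deterministic $X_0$, and the limit does not depend on $X_0$.
\end{theorem}

\begin{proof}
\emph{Step 1: loss of memory.} Let $\nu,\nu'\in\mathcal M$ have the same first marginal. We claim that $\|(\nu-\nu')T^t\|_{TV}\to0$. This norm is nonincreasing in $t$.

Realize the two chains $X,X'$ with the same $Y$, conditionally independent given $Y$. By Assumption \ref{A:occ} and \eqref{erg}, and since $3/8<1/2$, there is $t$ for which the event
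\[
\{X_t\in C,\ X_t'\in C,\ \mathbf Y\in\Gamma\},\qquad\mathbf Y:=(Y_t,\dots,Y_{t+n_0-1}),
\]
has probability at least $1/2$. The two chains share $W_{t+n_0}$. Conditioning on $(Y,X_t,X_t')$ therefore bounds $\|(\nu-\nu')T^{t+n_0}\|_{TV}$ by the expectation of $\|Q_{\mathbf Y}(X_t,\cdot)-Q_{\mathbf Y}(X_t',\cdot)\|_{TV}$. Hence, for every such pair $\nu,\nu'$,
\begin{equation}\label{two}
\lim_{t\to\infty}\|(\nu-\nu')T^t\|_{TV}\le2-\alpha .
\end{equation}

Let $2a_s:=\|(\nu-\nu')T^s\|_{TV}$ and suppose that $a_s\downarrow a>0$. The Jordan decomposition gives $(\nu-\nu')T^s=a_s(\nu_s-\nu_s')$ with probabilities $\nu_s,\nu_s'$. These lie in $\mathcal M$, because $a_s\nu_s\le\nu T^s$ and $a_s\nu_s'\le\nu'T^s$. Their first marginals agree, because those of $\nu T^s$ and $\nu'T^s$ do. Applying \eqref{two} to $\nu_s,\nu_s'$ gives $2a\le(2-\alpha)a_s$. This is impossible for large $s$, and the claim follows.

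\emph{Step 2: an invariant law.} Fix $\nu=\Pi\otimes\delta_x$ and a free ultrafilter on $\mathbb N$. For bounded Borel $F$, let $\Lambda(F)$ be the limit of $n^{-1}\sum_{t<n}\nu T^tF$ along the ultrafilter. Then $\Lambda$ is positive and linear, and $\Lambda(TF)=\Lambda(F)$. Also, $\Lambda(F)=\int F\,d\Pi$ if $F$ depends on $w$ only.

Every finite, nonnegative, finitely additive set function on a $\sigma$-algebra dominates a largest countably additive measure \cite{YH}. Let $\mu$ be this measure for $A\mapsto\Lambda(\one_A)$. Uniform approximation by simple functions gives $\int F\,d\mu\le\Lambda(F)$ for bounded $F\ge0$. Thus
\[
\mu T(A)\le\Lambda(T\one_A)=\Lambda(\one_A).
\]
By maximality $\mu T\le\mu$. The two measures have equal mass, so $\mu T=\mu$.

To see that $\mu\ne0$, define $T^0$ like $T$ with $Q^0$ in place of $Q$, and put $\mu^0(A):=\Lambda(T^0\one_A)\le\Lambda(\one_A)$. We have
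\[
T^0\one_A(w,x)\le\int q_0(w,dy)\,\mathfrak m\{z:((y,w),z)\in A\}.
\]
The right side depends on $w$ only, and its $\Pi$-integral is $(\Pi\otimes\mathfrak m)(A)$. So $\mu^0\le\Pi\otimes\mathfrak m$. Consequently $\mu^0$ is countably additive, and $\mu^0\le\mu$. By Assumption \ref{A:occ}, its mass is at least
\[
c\big(1-\av\PP_\nu(X_t\notin C\text{ or }Y_t\notin\Gamma_0)\big)\ge3c/4 .
\]

The first marginal of $\mu$ has a density $\varphi\le1$ with respect to $\Pi$. Invariance gives $\E[\varphi(W_0)F(W_1)]=\E[\varphi(W_1)F(W_1)]$ for all bounded $F$. As $W_0$ is a function of $W_1$, we get $\varphi(W_0)=\varphi(W_1)$ a.s. By ergodicity $\varphi$ is constant. Normalizing $\mu$, we obtain a $T$-invariant probability $\mu_*$ with first marginal $\Pi$.

\emph{Step 3: conclusion.} Step 1, applied to $\Pi\otimes\delta_{X_0}$ and $\mu_*$, shows that $\mathscr L(W_t,X_t)\to\mu_*$ in total variation. The conditional law of $(Y_{t+k})_{k\ge0}$ given $(W_t,X_t)$ is a fixed kernel evaluated at $W_t$. Appending these coordinates therefore preserves the convergence.
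\end{proof}

\section{Proofs}

We take $\mathscr X=\R^d$, $X_t=\theta_t$ and
\[
Q(\theta,y,\cdot):=\mathscr L\big(\theta-\lambda H(\theta,y)+\sqrt\lambda\,\xi_1\big).
\]
The hypotheses of Theorem \ref{main} are in force in all the lemmas. If both (P) and (N) hold, we treat the situation as case (P). The product of an ergodic sequence and an independent i.i.d.\ sequence is ergodic. Hence \eqref{erg} remains true when $S_t$ also depends on the shifted noise.

We first show that averaging over the data is uniform in $\theta$, conditionally on the past. Put $\bar q_N:=N^{-1}\sum_{k<N}q_k$ and
\[
D_N(w):=\sup_\theta\Big|\int\Delta(\theta,y)\,\bar q_N(w,dy)-\E\Delta(\theta,Y_0)\Big| .
\]
Since $\omega_\eta\le2K$, dominated convergence gives $\E\omega_\eta(Y_0)\to0$ as $\eta\downarrow0$.

\begin{lemma}\label{L:avg}
$\E D_N(W_0)\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Consider cases (a) and (b), and let $\epsilon>0$. We claim that there are finitely many points $\theta^{(i)}$ and a function $g$ with $\E g(Y_0)\le\epsilon$ such that each $\theta$ satisfies $|\Delta(\theta,\cdot)-\Delta(\theta^{(i)},\cdot)|\le g$ for some $i$.

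Under (a), take the origin together with an $\eta$-net of the unit sphere, and $g=\omega_\eta$ with $\eta$ small. Under (b), choose a compact set $A$ with $\int_{A^c}K\,d\pi\le\epsilon/4$. The Arzel\`a--Ascoli theorem provides a finite $\epsilon/2$-net of the family for the uniform norm on $A$, and we take $g=\epsilon/2+2K\one_{A^c}$. In both cases
\[
\E D_N(W_0)\le2\epsilon+\sum_i\E\Big|\frac1N\sum_{k<N}\Delta(\theta^{(i)},Y_k)-\E\Delta(\theta^{(i)},Y_0)\Big|,
\]
and the sum tends to $0$ by the ergodic theorem.

In case (c), fix $k$. Let $u(w,y)$ be a jointly measurable $\pi$-density of the absolutely continuous part of $q_k(w,\cdot)$. Since $\E q_k(W_0,\cdot)=\pi$, the function $\bar u:=\E u(W_0,\cdot)$ satisfies $\bar u\le1$ a.e.\ and $\int(1-\bar u)\,d\pi=s_k$. Therefore
\[
\E\Big\|\frac1N\sum_{t<N}q_k(W_t,\cdot)-\pi\Big\|_{TV}\le\E\Big\|\frac1N\sum_{t<N}u(W_t,\cdot)-\bar u\Big\|_{L^1(\pi)}+2s_k .
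\]
The first term on the right tends to $0$. This is the mean ergodic theorem in the separable space $L^1(\pi)$, which follows from the scalar one by approximation with simple functions.

Now $\E[q_k(W_t,\cdot)\mid W_0]=q_{k+t}(W_0,\cdot)$, and conditioning does not increase the expected norm. Moreover, $N^{-1}\sum_{t<N}q_{k+t}$ is within $2k/N$ of $\bar q_N$. Hence $\limsup_N\E\|\bar q_N(W_0,\cdot)-\pi\|_{TV}\le2s_k$ for every $k$, so this upper limit is $0$. Finally, for every $a>0$,
\[
\E D_N(W_0)\le a\,\E\|\bar q_N(W_0,\cdot)-\pi\|_{TV}+2\int_{\{K>a\}}K\,d\pi .
\]
Let $N\to\infty$ and then $a\to\infty$.
\end{proof}

We use a Lyapunov function whose drift is dominated by an integrable function of the data, uniformly in the state. Put $\Phi(x):=x^p/p$ if $p>0$, and $\Phi(x):=\log x$ if $p=0$. For a parameter $R\ge1$ let
\begin{gather*}
\rho(\theta):=\sqrt{R^2+|\theta|^2},\qquad V(\theta):=\Phi(\rho(\theta))\ge0,\\
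\chi(\theta):=\big(|\theta|/\rho(\theta)\big)^{2-p},\qquad G(\theta,y):=\chi(\theta)\Delta(\theta,y).
\end{gather*}
The function $\rho$ is $1$-Lipschitz, $0\le\chi\le1$, and $\chi\ge1/2$ outside $B_R$.

The order in which $\lambda$ and $R$ are chosen depends on the case. We call a quantity $a(\lambda,R)\ge0$ \emph{negligible} if
\[
\begin{array}{ll}
\lim_{R\to\infty}a(\lambda,R)=0\text{ for every }\lambda>0&\text{in case (P) with }p>0,\\[2pt]
\lim_{\lambda\to0}\limsup_{R\to\infty}a(\lambda,R)=0&\text{in case (P) with }p=0,\\[2pt]
\lim_{R\to\infty}\limsup_{\lambda\to0}a(\lambda,R)=0&\text{in case (N)}.
\end{array}
\]

\begin{lemma}\label{L:drift}
There are $\pi$-integrable functions $\mathcal E=\mathcal E_{\lambda,R}\ge0$, with $\E\mathcal E(Y_0)$ negligible, such that for all $\theta$ and $y$
\begin{equation}\label{drift}
\int V(z)\,Q(\theta,y,dz)\le V(\theta)-\lambda G(\theta,y)+\lambda\mathcal E(y).
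\end{equation}
In case (P) with $p=0$ we have $\lim_{R\to\infty}\E\mathcal E(Y_0)=4\int\min\{K,\lambda K^2\}\,d\pi$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(\theta)$ and $r(\theta,v):=V(\theta+v)-V(\theta)-\rho^{p-2}\langle\theta,v\rangle$. Since $s\mapsto\Phi(\sqrt s)$ is concave,
\begin{equation}\label{r1}
r(\theta,v)\le\tfrac12\rho^{p-2}|v|^2 .
\end{equation}
If $p<1$, put $\Psi(x):=\Phi(R+x)-\Phi(R)$. Then $\Phi$ is increasing and concave, and $\rho(\theta+v)\le\rho+|v|$, so
\begin{equation}\label{r2}
V(\theta+v)-V(\theta)\le\Psi(|v|),\qquad r(\theta,v)\le2\rho^{p-1}|v| .
\end{equation}
If $p\ge1$, put $\Psi(x):=\min\{R^{p-2}x^2,3x^p\}$. Then
\begin{equation}\label{r3}
r(\theta,v)\le\Psi(|v|).
\end{equation}
Indeed, \eqref{r1} gives the first bound in the minimum, and also the second when $|v|\le\rho$. When $|v|>\rho$ we have $r(\theta,v)\le(2|v|)^p/p+\rho^{p-1}|v|\le3|v|^p$.

For every $p$, the function $\Psi$ tends to $0$ pointwise as $R\to\infty$, and it is bounded by a multiple of $\ell_p$ that does not depend on $R$.

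\emph{The noise.} For every $x\in\R^d$ we have $\E V(x+\sqrt\lambda\xi_1)\le V(x)+\lambda\kappa$, where
\[
\kappa:=\lambda^{-1}\E\Psi(\sqrt\lambda|\xi_1|)\ \text{ in case (P)},\qquad\kappa:=R^{p-2}\E|\xi_1|^2\ \text{ in case (N)}.
\]
In case (P) this follows from \eqref{r2}, or from \eqref{r3} and $\E\xi_1=0$. In case (N) it follows from \eqref{r1} and $\E\xi_1=0$. It remains to bound $V(\theta-\lambda H)$. We omit the arguments $\theta$ and $y$.

\emph{The drift for $p<1$.} Split $H=H_1+H_2$ with $|H_1|\le K(1+|\theta|)^{1-p}\le2K\rho^{1-p}$ and $|H_2|\le J$. By \eqref{r1} and \eqref{r2},
\[
V(\theta-\lambda H)\le V(\theta)-\lambda\rho^{p-2}\langle\theta,H_1\rangle+4\lambda\min\{K,\lambda R^{-p}K^2\}+\Psi(\lambda J).
\]
The difference $G-\rho^{p-2}\langle\theta,H_1\rangle$ is at most $3K$. By \eqref{diss} it is also at most $R^{p-2}b+R^{p-1}J$. So \eqref{drift} holds with
\[
\mathcal E:=\kappa+\lambda^{-1}\Psi(\lambda J)+4\min\{K,\lambda R^{-p}K^2\}+\min\{3K,R^{p-2}b+R^{p-1}J\}.
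\]

\emph{The drift for $p\ge1$.} Now $|H|\le K$ and $\rho^{p-2}|\langle\theta,H\rangle|\le K$. By \eqref{r3} and \eqref{diss}, inequality \eqref{drift} holds with
\[
\mathcal E:=\kappa+\lambda^{-1}\Psi(\lambda K)+\min\{2K,R^{p-2}b\}.
\]
Here $\lambda^{-1}\Psi(\lambda K)\le\Psi(K)$ when $\lambda\le1$.

In all cases the assertions about $\E\mathcal E(Y_0)$ follow from Assumption \ref{A:mom} and dominated convergence.
\end{proof}

\begin{lemma}\label{L:freeze}
Let $0<\delta<1$, $R\ge\delta^{-2}$ and $\gamma:=\min\{1,2-p\}$. If $|\theta'-\theta|\le\delta^2\rho(\theta)$, then
\[
|G(\theta',y)-G(\theta,y)|\le\zeta_\delta(y):=\omega_\delta(y)+6\delta^\gamma K(y).
\]
\end{lemma}

\begin{proof}
Both $|\cdot|$ and $\rho$ are $1$-Lipschitz, so
\[
\Big|\frac{|\theta'|}{\rho(\theta')}-\frac{|\theta|}{\rho(\theta)}\Big|\le\frac{2|\theta'-\theta|}{\rho(\theta)}\le2\delta^2 .
\]
For $a,a'\in[0,1]$ we have $|a^{2-p}-(a')^{2-p}|\le2|a-a'|^\gamma$. Hence $|\chi(\theta')-\chi(\theta)|\le4\delta^\gamma$, and
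\[
|G(\theta',y)-G(\theta,y)|\le4\delta^\gamma K(y)+\chi(\theta)|\Delta(\theta',y)-\Delta(\theta,y)| .
\]
If $|\theta|<\delta\rho(\theta)$, the last term is at most $2\delta^\gamma K(y)$. Otherwise $|\theta|\ge1/\delta$ and $|\theta'-\theta|\le\delta|\theta|$, so it is at most $\omega_\delta(y)$.
\end{proof}

\begin{lemma}\label{L:occ}
For every sufficiently small $\lambda$ there is $R$ such that Assumption \ref{A:occ} holds with $C=B_R$. In case (P) with $p>0$ this is true for every $\lambda>0$. In case (N) the same $R$ works for all small $\lambda$.
\end{lemma}

\begin{proof}
Every $\nu\in\mathcal M$ is the total variation limit of the measures $\nu(\,\cdot\mid|\theta_0|\le n)\in\mathcal M$. So it suffices to treat those $\nu$ under which $\theta_0$ is bounded. Take expectations in \eqref{drift} and sum over $t$. Since $V\ge0$, \eqref{erg} gives
\begin{equation}\label{o1}
\av\E_\nu G(\theta_t,Y_t)\le\E\mathcal E(Y_0).
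\end{equation}

Next we freeze the state for $N$ steps. Let $0<\delta<1$ and $R\ge\delta^{-2}$. By Assumption \ref{A:growth},
\[
\frac{|\theta_{t+1}-\theta_t|}{\rho(\theta_t)}\le I_t:=\frac{2\lambda K(Y_t)}{R^{\min(p,1)}}+\frac{\lambda J(Y_t)+\sqrt\lambda|\xi_{t+1}|}{R}.
\]
Let $A_t$ be the event that $\max_{0\le j<N}I_{t+j}>\delta^2$. Outside $A_t$ we apply Lemma \ref{L:freeze} to each of the steps from $\theta_t$ to $\theta_{t+k}$. On $A_t$ we use $|G|\le K$. This yields
\begin{equation}\label{o2}
\frac1N\sum_{k<N}|G(\theta_{t+k},Y_{t+k})-G(\theta_t,Y_{t+k})|\le S_t,
\end{equation}
where
\[
S_t:=\sum_{k=1}^{N-1}\big(\zeta_\delta(Y_{t+k})+2K(Y_{t+k})\one_{A_t}\big).
\]
The variable $S_t$ involves only the data and the noise, so \eqref{erg} applies to it.

Given $(W_t,\theta_t)$, the law of $Y_{t+k}$ under $\PP_\nu$ is $q_k(W_t,\cdot)$. Therefore
\begin{align}
\frac1N\sum_{k<N}\E_\nu G(\theta_t,Y_{t+k})&=\E_\nu\Big[\chi(\theta_t)\int\Delta(\theta_t,y)\,\bar q_N(W_t,dy)\Big]\nonumber\\
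&\ge\frac{\Delta_0}2\,\PP_\nu(\theta_t\notin B_R)-\E_\nu D_N(W_t).\label{o3}
\end{align}
The sequence $\E_\nu G(\theta_t,Y_t)$ is bounded, so a shift of the index changes its averages by $o(1)$. Combining \eqref{o1}, \eqref{o2}, \eqref{o3} and \eqref{erg}, we obtain
\begin{equation}\label{o4}
\frac{\Delta_0}2\,\av\PP_\nu(\theta_t\notin B_R)\le\E\mathcal E(Y_0)+\E D_N(W_0)+\E S_0 .
\end{equation}

The right side does not depend on $\nu$, and we need it to be at most $\Delta_0/16$. By Lemma \ref{L:avg}, choose $N$ with $\E D_N(W_0)\le\Delta_0/64$. Then choose $\delta$ with $N\E\zeta_\delta(Y_0)\le\Delta_0/64$. Neither choice involves $\lambda$ or $R$. What remains is
\[
\E\mathcal E(Y_0)+2\sum_{k=1}^{N-1}\E[K(Y_k)\one_{A_0}].
\]
This is negligible, by Lemma \ref{L:drift}, the formula for $I_t$ and dominated convergence. By the definition of negligibility it can be made smaller than $\Delta_0/32$, with $R\ge\delta^{-2}$, in the way stated in the lemma.
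\end{proof}

The next proof uses small shifts of the noise, in the spirit of the Mineka coupling of random walks \cite{Li}. Under (N) the two chains are brought together in $O(\lambda^{-1/2})$ steps. During that time the shifts are large enough to cancel the difference of the drifts.

\begin{lemma}\label{L:over}
Fix $R\ge1$. Assumption \ref{A:over} holds with $C=B_R$ for every $\lambda>0$ in case (P), and for all small $\lambda$ in case (N).
\end{lemma}

\begin{proof}
Choose $a>0$ such that $g:=\min\{f,1\}\one_{B_a}$ has integral $c>0$. Choose a sublevel set $\Gamma_0$ of $K+J$ with $\pi(\Gamma_0)\ge7/8$. On $B_R\times\Gamma_0$ the function $x-\lambda H(x,y)$ is bounded. So the kernel
\[
Q^0(x,y,A):=\one_{B_R}(x)\one_{\Gamma_0}(y)\int\one_A\big(x-\lambda H(x,y)+\sqrt\lambda z\big)g(z)\,dz
\]
is dominated by $\lambda^{-d/2}$ times Lebesgue measure on a large ball. This proves (ii).

For (i), recall that translations are continuous in $L^1(\R^d)$. In case (P), the function $v\mapsto\int\min\{f(z),f(z+v)\}\,dz$ is therefore continuous and positive. It is thus bounded away from $0$ on bounded sets, and (i) holds with $n_0=1$ and $\Gamma=\Gamma_0$.

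In case (N), choose $r_0>0$ such that $g_v(z):=\min\{g(z),g(z+v)\}$ has integral at least $c/2$ for $|v|\le r_0$. For each $v$ we couple two copies $\xi,\xi'$ of $\xi_1$ as follows. With probability $\int g_v$, draw $\xi$ from the density proportional to $g_v$ and set $\xi'=\xi+v$. We call this a \emph{success}; then $\xi,\xi'\in B_a$. Otherwise, draw $\xi$ and $\xi'$ independently from the normalized remainders of their laws. The construction is measurable in $v$.

Let $\lambda\le1$ and put
\[
n_0:=\Big\lceil\frac{4R}{r_0\sqrt\lambda}\Big\rceil,\qquad R':=R+\Big(\frac{4R}{r_0}+1\Big)(a+r_0),\qquad\eta:=\frac{r_0}{4(1+R')}.
\]
Note that $n_0\sqrt\lambda\le4R/r_0+1$, and that $R'$ and $\eta$ do not depend on $\lambda$. Let $\Gamma$ be the set of $\mathbf y$ with $\sqrt\lambda K(y_j)\le\eta$ for all $j<n_0$. Then
\[
\PP\big((Y_0,\dots,Y_{n_0-1})\notin\Gamma\big)\le\frac{n_0\sqrt\lambda}{\eta}\int_{\{K>\eta/\sqrt\lambda\}}K\,d\pi,
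\]
which is at most $1/8$ for small $\lambda$.

Fix $\mathbf y\in\Gamma$, and run two chains $x_j,x_j'$ from $x,x'\in B_R$ with the data $\mathbf y$. At step $j$ couple their noises as above, with
\[
v=v_j:=\frac{x-x'}{n_0\sqrt\lambda}-\sqrt\lambda\big(H(x_j,y_j)-H(x_j',y_j)\big).
\]
We claim that if the first $j\le n_0$ steps are successes, then
\begin{equation}\label{steer}
x_j-x_j'=\Big(1-\frac j{n_0}\Big)(x-x'),\qquad|x_j|,|x_j'|\le R+j\sqrt\lambda(a+r_0)\le R' .
\end{equation}
This is clear for $j=0$. Suppose it holds for some $j<n_0$. Since $J=0$, both $\sqrt\lambda|H(x_j,y_j)|$ and $\sqrt\lambda|H(x_j',y_j)|$ are at most $\eta(1+R')=r_0/4$. Hence $|v_j|\le r_0$, and the next step is a success with conditional probability at least $c/2$. If it is, the difference of the chains changes by $-(x-x')/n_0$, and each chain moves by at most $\sqrt\lambda(a+r_0)$. This proves \eqref{steer}.

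It follows that $x_{n_0}=x_{n_0}'$ with probability at least $\alpha:=(c/2)^{n_0}$, which gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In case (P), take $\lambda$ and $R$ from Lemma \ref{L:occ}; Lemma \ref{L:over} imposes no further restriction. In case (N), fix the radius $R$ of Lemma \ref{L:occ}, and then take $\lambda$ small enough for both lemmas. Theorem \ref{crit} now applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
We have $|H(\theta,y)|\le2M(y)(1+|\theta|)$. Choose $R_0\ge1$ with $a_0R_0^2\ge2b_0$. Let $\Delta(\theta,y):=\langle H(\theta,y),\theta\rangle/|\theta|^2$ for $|\theta|\ge R_0$, and $\Delta(\theta,y):=1$ otherwise. Then $\Delta_0\ge\min\{1,a_0/2\}$. Inequality \eqref{diss} and Assumptions \ref{A:growth}, \ref{A:mom} and (N) hold with
\[
p=0,\qquad K=4M+1,\qquad J=0,\qquad b=R_0^2+2MR_0(1+R_0).
\]

To check \eqref{slow}, let $\eta\le1/(2R_0)$, $|\theta|\ge1/\eta$ and $|\theta'-\theta|\le\eta|\theta|$. Then $|\theta'|\ge|\theta|/2\ge R_0$. The distance between $\theta'/|\theta'|^2$ and $\theta/|\theta|^2$ is $|\theta'-\theta|/(|\theta||\theta'|)$, so
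\[
|\Delta(\theta',y)-\Delta(\theta,y)|\le\frac{|H(\theta',y)-H(\theta,y)|}{|\theta'|}+|H(\theta,y)|\frac{|\theta'-\theta|}{|\theta||\theta'|}\le12\eta M(y).
\]
Finally, $|\Delta(\theta,y)-\Delta(\theta,y')|\le2|H(\theta,y)-H(\theta,y')|/(1+|\theta|)$. Hence (b) or (c) of Assumption \ref{A:avg} holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Assumption \ref{A:avg}(a) holds trivially. Suppose first that $Y$ is ergodic. For $p>0$ apply Theorem \ref{main}. For $p=0$ take $N=1$ in \eqref{o4}, so that $D_N=0$ and $S_0=0$. By Lemma \ref{L:drift},
\[
\lim_{R\to\infty}\E\mathcal E(Y_0)\le4\lambda K^2<\Delta/16 .
\]
So Assumption \ref{A:occ} holds, and Lemma \ref{L:over} and Theorem \ref{crit} give \eqref{conv}.

In general, decompose $\mathscr L(Y)$ into ergodic components. Assumption \ref{A:mom} holds for almost every component, and the range of $\lambda$ is the same for all of them. The distance between two mixtures is at most the average distance between their components. By dominated convergence, the laws in \eqref{conv} form a Cauchy sequence, and the limit is the same for all $\theta_0$.
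\end{proof}

\section{Examples}

In the first two subsections $Y_t=(Z_t,L_t)\in\R^d\times\R$ is an ergodic sequence of features and labels. The noise is centred and square integrable, with $\int f>0$. We write $\hat\theta:=\theta/|\theta|$ and let $\hat0$ be a fixed unit vector.

In both models $\langle H(\theta,(z,l)),\theta\rangle=0$ whenever $\theta\perp z$. So for $d\ge2$ there is no observation $y$ at which \eqref{old} holds with $\Delta>0$. Theorem \ref{main} nevertheless gives necessary and sufficient conditions for stability.

\subsection{Robust and quantile regression without a penalty}

Let $0\le p\le1$ and $H(\theta,(z,l)):=z\,\psi(\langle z,\theta\rangle-l)$, where $\psi$ is a Borel function with
\[
|\psi(s)|\le c_2(1+|s|)^{1-p},\qquad s\psi(s)\ge c_1|s|^{2-p}-c_2
\]
for some $0<c_1\le c_2$. This includes least squares ($p=0$) as well as Huber and quantile regression ($p=1$). The function $\psi$ need not be monotone or continuous.

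\begin{proposition}
Suppose that $\E[|Z_0|(1+|Z_0|+|L_0|)^{1-p}]<\infty$. If $Z_0$ is not concentrated on a proper linear subspace, then \eqref{conv} holds for small $\lambda$. It then holds for all $\lambda$ when $p>0$ and $f>0$ a.e. If $Z_0$ is concentrated on such a subspace, then $(\theta_t)$ is not tight for any $\lambda$.
\end{proposition}

\begin{proof}
Take $K(z,l):=c_2|z|(1+|z|+|l|)^{1-p}$ and $J:=0$. With $s=\langle z,\theta\rangle-l$,
\begin{align*}
\langle H,\theta\rangle=(s+l)\psi(s)&\ge c_1|s|^{2-p}-c_2-c_2|l|(1+|s|)^{1-p}\\
&\ge\frac{c_1}2|s+l|^{2-p}-b(l)
\end{align*}
for a finite Borel function $b\ge 0$. So \eqref{diss} holds with $\Delta=\frac{c_1}2|\langle z,\hat\theta\rangle|^{2-p}\le K$. This is a continuous function of $\hat\theta$, which gives \eqref{slow} and Assumption \ref{A:avg}(a). Under the nondegeneracy condition its expectation is continuous and positive on the unit sphere, so $\Delta_0>0$.

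Conversely, suppose that $\langle Z_0,u\rangle=0$ a.s.\ for some $u\ne0$. Then $\langle\theta_t,u\rangle$ is a nondegenerate random walk.
\end{proof}

\subsection{Logistic regression without a penalty}

Let $L_t\in\{-1,1\}$ and $H(\theta,(z,l)):=-lz/(1+e^{l\langle z,\theta\rangle})$. Here stability is equivalent to the overlap of the two classes. For finite samples this is the condition of Albert and Anderson \cite{AA} for the existence of the maximum likelihood estimator.

\begin{proposition}
Suppose that $\E|Z_0|<\infty$. If $\PP(L_0\langle Z_0,u\rangle<0)>0$ for every $u\ne0$, then \eqref{conv} holds for small $\lambda$, and for all $\lambda$ when $f>0$ a.e. Otherwise $(\theta_t)$ is not tight for any $\lambda$.
\end{proposition}

\begin{proof}
With $s=l\langle z,\theta\rangle$ we have $\langle H,\theta\rangle=-s/(1+e^s)\ge\max\{-s,0\}-1$. As in the previous proof, Theorem \ref{main} applies, now with $p=1$, $K=|lz|$, $b=1$ and $\Delta=\max\{-l\langle z,\hat\theta\rangle,0\}$.

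Suppose instead that $L_0\langle Z_0,u\rangle\ge0$ a.s.\ for some $u\ne0$. Then $\langle H(\theta_t,Y_t),u\rangle\le0$, so $\langle\theta_t-\theta_0,u\rangle\ge\sqrt\lambda\sum_{j=1}^t\langle\xi_j,u\rangle$. The central limit theorem excludes tightness.
\end{proof}

\subsection{Two unstable algorithms with a stable mean field}

In the first example the data move a thin repelling zone slowly outwards, and the zone pushes the iterate ahead of it.

\begin{proof}[Proof of Proposition \ref{sharp}(i)]
Identify the group of $2$-adic integers with the Cantor set in $\R$. Let $Y_0$ have the Haar law and put $Y_t:=Y_0+t$, with addition in the group. This is the dyadic odometer, which is stationary and ergodic. Let $\phi_k(y):=2^{-k}(y\bmod2^k)$. Then $\phi_k(Y_0)$ is uniform on the multiples of $2^{-k}$ in $[0,1)$. Define
\begin{gather*}
\Sigma(y):=\big\{32(k+\phi_k(y)),\ 32(k+\phi_{k+1}(y)):\ k\ge4\big\},\\
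a(x,y):=\max\{1-\operatorname{dist}(x,\Sigma(y)),0\},\qquad\bar a(x):=\E a(x,Y_0).
\end{gather*}
The interval $(x-1,x+1)$ meets at most two of the intervals $[32k,32k+32)$. So at most four of the listed points can fall in it, each with probability at most $2/32+2^{-4}=1/8$. Hence $\bar a\le1/2$. Set
\[
H(\theta,y):=\theta\big(1-4a(\log|\theta|,y)+4\bar a(\log|\theta|)\big),
\]
with $H(\theta,y):=\theta$ if $\theta=0$ or if $y$ is outside the Cantor set.

Clearly $h(\theta)=\theta$. The bracket lies in $[-3,3]$ and is $8$-Lipschitz in $\log|\theta|$, so $H(\cdot,y)$ is $11$-Lipschitz. The proof of Corollary \ref{cor:mean} shows that all assumptions other than Assumption \ref{A:avg} hold. For $\lambda\le1/11$ the map $\theta\mapsto\theta-\lambda H(\theta,y)$ is nondecreasing. Hence
\begin{equation}\label{push}
\theta-\lambda H(\theta,y)\ge(1+\lambda)e^x\qquad\text{if }x\in\Sigma(y)\text{ and }\theta\ge e^x .
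\end{equation}

Choose $k_0\ge4$ with $32\cdot2^{-k_0}\le\log(1+\lambda/2)$, and work on the event that $2^{k_0}$ divides $Y_1$. Put $t_{k_0}:=1$. For $k\ge k_0$, let $t_{k+1}$ be the first $t>t_k$ such that $2^{k+1}$ divides $Y_t$. Then $t_{k+1}-t_k$ equals $2^k$ or $2^{k+1}$. For $t_k\le t<t_{k+1}$ put
\[
x_t:=32\Big(k+\frac{t-t_k}{t_{k+1}-t_k}\Big).
\]
The fraction equals $\phi_k(Y_t)$ in the first case and $\phi_{k+1}(Y_t)$ in the second, so $x_t\in\Sigma(Y_t)$. Moreover, $e^{x_{t+1}}\le(1+\lambda/2)e^{x_t}$ and $e^{x_t}\ge e^{32k}\ge2^{k+2}\ge t$.

With positive probability we have, in addition, $\theta_1\ge e^{32k_0}$ and $\xi_{t+1}\ge-\sqrt\lambda\,t/2$ for all $t\ge1$. On this event, \eqref{push} shows that $\theta_t\ge e^{x_t}$ implies
\[
\theta_{t+1}\ge(1+\lambda)e^{x_t}-\lambda t/2\ge e^{x_{t+1}}.
\]
By induction $\theta_t\ge e^{x_t}\ge t$ for all $t\ge1$.
\end{proof}

In the second example the sign of one coordinate stores the previous observation.

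\begin{proof}[Proof of Proposition \ref{sharp}(ii)]
Let $Y_0$ be uniform on $\{-1,1\}$ and $Y_t:=(-1)^tY_0$. This chain is stationary and ergodic, and $s_0=0$. For $\theta=(u,v)$ and $y=\pm1$ put
\[
H(\theta,y):=\big(u+2y|u|\operatorname{sgn}v,\ v-y|u|\big),
\]
and put $H(\theta,y):=\theta$ for other $y$. Then $h(\theta)=\theta$ and $|H|\le4|\theta|$. All hypotheses except \eqref{slow} hold with $\Delta=\langle H,\theta\rangle/|\theta|^2$, $\Delta(0,\cdot)=1$, $K=4$ and $b=J=0$.

Write $\theta_t=(u_t,v_t)$ and $z_t:=-Y_tv_t-\lambda u_t/2$. If $|z_t|<\lambda u_t/2$, then $u_t>0$ and $Y_t\operatorname{sgn}v_t=-1$. In that case direct substitution gives
\begin{align*}
u_{t+1}&=(1+\lambda)u_t+\sqrt\lambda\,\xi^{(1)}_{t+1},\\
z_{t+1}&=-(1-\lambda)z_t+\sqrt\lambda\big(Y_t\xi^{(2)}_{t+1}-\tfrac\lambda2\xi^{(1)}_{t+1}\big).
\end{align*}
Choose $A$ such that $\lambda A(1+\lambda/2)^t>2t^2$ for all $t\ge1$. With positive probability we have $u_1\ge A(1+\lambda/2)$, $|z_1|\le1$, and $|\xi_{t+1}|\le t$ for all $t\ge1$.

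On this event $u_t\ge A(1+\lambda/2)^t$ and $|z_t|\le t^2$ for all $t\ge1$. Indeed, these bounds at time $t$ give $|z_t|<\lambda u_t/2$. The two recursions then yield $u_{t+1}\ge(1+\lambda)u_t-t\ge(1+\lambda/2)u_t$ and $|z_{t+1}|\le t^2+2t$. Hence $|\theta_t|\to\infty$.
\end{proof}

\end{document}
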